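# Extrapolation or Momentum: The Worst-Case Round Complexity of Convex Federated Learning with a Common Minimizer and Diverse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can speed up training by momentum, or by extrapolating when client updates point in different directions, as `FedExP` does. For least squares with exact local solves, the two gains compound. We show that they do not compound in general. Consider smooth convex clients with a common minimizer, a condition number $\kappa$ defined by quadratic growth, and gradient diversity at least $\rho$ everywhere. When the dimension is large and $\kappa/\rho$ exceeds an absolute constant, we prove that the worst-case number of rounds needed for a small squared error $\varepsilon$ is

$$\Theta\big(\min\{\kappa/\rho,\ \sqrt\kappa\}\,\log(1/\varepsilon)\big).$$

The lower bound allows randomization, stateful clients, unlimited local computation, and arbitrary messages of up to $2^{\sqrt d}$ bits in dimension $d$. Hence `FedExP`, with one local gradient step or with exact projections, is optimal up to a constant factor when $\rho\ge\sqrt\kappa$. Below this threshold, diversity improves the worst case by at most a constant factor. We also determine the complexity under uniform client sampling. Finally, for clients that project onto sets determined by at most $n$ linear measurements, a change of local metric gives $O(\sqrt{n\kappa/\rho}\,\log(1/\varepsilon))$ rounds.

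## 1 Introduction

In Federated Learning (FL), clients train a shared model by exchanging updates with a server, and the main cost is the number of communication rounds. Differences between clients are usually treated as an obstacle. Jhunjhunwala et al. (2023) observed that they can help when the clients share a minimizer, as overparameterized models do. Local training then resembles a projection onto the client's solution set, and Federated Averaging (`FedAvg`) resembles the method of averaged projections.

**Server Extrapolation.** When updates point in different directions, their average is short and the server can safely lengthen it. The `FedExP` algorithm of Jhunjhunwala et al. does this by adapting the extrapolated projection method of Pierra (1984). Its gain is the *gradient diversity* $\rho$, the ratio of the mean squared update to the squared mean update. For condition number $\kappa$, extrapolation reduces the number of rounds per digit of accuracy from order $\kappa$ to order $\kappa/\rho$.

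**Server Momentum.** Momentum reduces the same quantity to order $\sqrt\kappa$. For projections onto affine sets, the two techniques together give $\sqrt{\kappa/\rho}$. Jhunjhunwala et al. report good experiments with a combined method and leave its rigorous study open. This leads to our question: *How many rounds can diversity save, if clients and server may use any algorithm at all?*

**Our Contributions.** We answer this up to absolute constants for smooth convex clients with a common minimizer and quadratic growth. The lower bounds and optimality statements below assume a large dimension, bounded message length, and $\kappa/\rho$ above an absolute constant.

- We prove that $\Omega(\min\{\kappa/\rho,\sqrt\kappa\}\log(1/\varepsilon))$ rounds are necessary (Theorem 1). In the worst case, no algorithm beats the better of extrapolation alone and momentum alone by more than a constant factor. At $\rho=\sqrt\kappa$, affine sets need $O(\kappa^{1/4})$ rounds per digit, while general convex sets need $\Omega(\kappa^{1/2})$.
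- If $m$ clients are sampled uniformly with replacement in each round, the complexity is $\Theta((\kappa/m+\min\{\kappa/\rho,\sqrt\kappa\})\log(1/\varepsilon))$ (Theorem 2). With exact projections, `FedExP` attains it whenever $\rho\ge\min\{m,\sqrt\kappa\}$, without knowing $\kappa$ or $\rho$.
- For projection problems with full participation, the gains do compound up to a factor $\sqrt n$ in two cases (Theorem 3). In the first, each client's set is determined by $n$ linear measurements. In the second, clients pool their data into $n$ silos.

**Related Work.** Extrapolated projections go back to Pierra (1984) and Combettes (1997), and gradient diversity is due to Yin et al. (2018). The closest work is that of Necoara et al. (2019). They describe convex feasibility problems by the same two parameters, with $\gamma=1/\rho$, and obtain rates governed by $\gamma\kappa$. Li et al. (2024) and Anyszka et al. (2024) analyze extrapolation with proximal updates. Woodworth & Srebro (2021) give the accelerated minibatch rate under interpolation. The matching upper bounds that we use are essentially contained in these works. Our main contribution is the lower bound and its dependence on $\rho$.

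Arjevani & Shamir (2015) prove a round lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ under a span-type restriction on the algorithm. We borrow their idea of splitting the links of a chain among clients. Their bound does not involve diversity, and Section 5 explains why a two-party argument cannot yield Theorem 1. Novoselov et al. (2026) study oracle complexity under interpolation when all workers sample from one distribution. Our proof instead uses the multiparty pointer jumping problem of Viola & Wigderson (2009).

## 2 Problem Formulation and Preliminaries

There are $M$ clients, and client $i$ holds $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1M\sum_iF_i$. We normalize the smoothness constant and the initial distance.

**Assumption 1 (Common minimizer).** Each $F_i$ is convex and $1$-smooth, with minimum value $0$ attained on a set $S_i$. The set $S=\bigcap_iS_i$ is nonempty, and $\operatorname{dist}(0,S)\le1$.

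**Assumption 2 (Quadratic growth).** For all $w$, $\ \operatorname{dist}^2(w,S)\le2\kappa F(w)$.

**Assumption 3 (Gradient diversity).** For all $w$, $\ \rho\|\nabla F(w)\|^2\le\frac1M\sum_i\|\nabla F_i(w)\|^2$.

For $\rho\ge1$, let $\mathcal C(\kappa,\rho)$ be the class of instances satisfying these assumptions. A *projection instance* is one with $F_i=\frac12\operatorname{dist}^2(\cdot,S_i)$. On such an instance, one or more local gradient steps of size $1$ return the exact projection onto $S_i$.

**`FedExP`.** We use one full-batch local step of size $1$, so client $i$ reports $\Delta_i=\nabla F_i(w)$. Let $\bar\Delta$ and $V$ be the averages of $\Delta_i$ and $\|\Delta_i\|^2$ over the participating clients. With its stabilizing constant set to zero, `FedExP` performs

$$w\leftarrow w-\eta_g\bar\Delta,\qquad \eta_g=\max\Big\{1,\frac{V}{2\|\bar\Delta\|^2}\Big\}.\tag{1}$$

It stays put if $\bar\Delta=0$.

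**General Protocols.** In each round of a *$B$-bit protocol*, every participating client sends $B$ bits. The message may be any function of the client's index, its objective, all messages from earlier rounds, and shared randomness. Since all messages are public, server broadcasts are unrestricted. After $T$ rounds the server outputs $\hat w$. The protocol is *$\varepsilon$-accurate* on a class if $\mathbb E\operatorname{dist}^2(\hat w,S)\le\varepsilon$ on every instance in it.

*Cohort size $m$* means that $m$ clients are drawn independently and uniformly in each round. We write $m=\infty$ for full participation, which is the default.

## 3 Proposed Hard Instance

Proofs of all statements are in the appendix.

### 3.1 Motivation for the Construction

Diversity has a simple geometric consequence.

**Lemma 1.** *Under Assumptions 1 and 3, the function $g=\sqrt{2F}$ is $\rho^{-1/2}$-Lipschitz.*

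If $F$ is quadratic, Lemma 1 bounds its curvature by $1/\rho$, and momentum gives the rate $\sqrt{\kappa/\rho}$. A hard instance must therefore be nonlinear. Its clients must also depend on one another for many rounds, although their updates are diverse at every point.

We hide a path in a tree and give each client one layer of pointers from each consecutive pair of layers. No client can follow the path far by itself. Different clients receive different patterns of layers, which makes their updates diverse. Because a path that leaves the hidden one never returns to it, a maximal inequality preserves this diversity whichever constraints are active.

### 3.2 The Construction

Fix integers $r\ge R\ge1$, $P\ge2$ and $b\ge2$, and let $H=2RP$.

**The tree.** Take the complete $b$-ary tree of depth $H$. Each internal node $a$ points to one of its children, $\pi(a)$. *Layer $l$* consists of the pointers from depth $l-1$ to depth $l$. For a leaf $s$, let $s_l$ be its ancestor at depth $l$. The hidden leaf $v$ is defined by $v_l=\pi(v_{l-1})$.

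For $0\le p<P$, *window $p$* consists of the depths $2Rp+j$ with $0\le j\le2R$. We abbreviate $s_{p,j}=s_{2Rp+j}$.

**The clients.** There is a list of at most $4R^2$ vectors in $\{\pm1\}^R$ such that, in a uniformly chosen member, any four or fewer coordinates are independent and uniform (Alon et al., 1986). Repeat the whole list to obtain $\sigma^{1},\dots,\sigma^{N}$ with $r\le N\le r+4R^2$.

For each $k\le R$, let $J_i$ contain $2k-1$ if $\sigma^i_k=1$, and $2k$ otherwise. Client $i\le N$ *knows* the layers $2Rp+j$ with $j\in J_i$ and $0\le p<P$.

We add $N'=\lceil N/r\rceil$ *anchor clients*, which know no layer. Thus $M=N+N'\le2N$ and $N/r\le N'\le2N/r$.

**The labels.** Let $\delta=1/(2N(2H+1))$. Give each node $a$ a public unit vector $u_a\in\mathbb R^{d_0}$ such that distinct nodes of the same depth $l$ satisfy

$$(2l-1)\delta\le\langle u_a,u_{a'}\rangle\le(2l+1)\delta\le\frac1{2N}.\tag{2}$$

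This is possible with $d_0=O(\delta^{-2}H\log b)$. Hoeffding's inequality and a union bound give normalized sign vectors $\tilde u_a$ with pairwise inner products in $[-\delta,\delta]$, and we take $u_a=(\sqrt{1-2l\delta}\,\tilde u_a,\sqrt{2l\delta})$. Packing many constraints with nearly orthogonal vectors is a standard device; see Feldman (2016).

**The sets.** The model is $w=(x,z)$. It has a block $x_{p,j}\in\mathbb R^{d_0}$ for each $p<P$ and $0\le j\le2R$, and a scalar $z_{i,p}$ for each $i\le N$ and $p<P$. Write $x_p=(x_{p,j})_j$. For a leaf $s$, define the linear form

$$\ell_{i,p,s}(w)=\sum_{j\in J_i}\Big(\langle u_{s_{p,j-1}},x_{p,j-1}\rangle-\langle u_{s_{p,j}},x_{p,j}\rangle\Big).$$

Call $s$ *$(i,p)$-consistent* if $s_{p,j}=\pi(s_{p,j-1})$ for all $j\in J_i$. Client $i\le N$ holds the polyhedron

$$S_i=\big\{w:\ \ell_{i,p,s}(w)\le\sqrt r\,z_{i,p}\ \text{ for all $p$ and all $(i,p)$-consistent $s$}\big\}.$$

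This set depends only on the layers that the client knows.

Let $\theta_p=2^{-p}/(2\sqrt R)$. For a leaf $s$, let $U_s$ be the point with $x_{p,j}=\theta_pu_{s_{p,j}}$ and $z=0$. Then $\|U_s\|\le1$. Every anchor client holds the public set

$$K=\operatorname{conv}\{U_s: s\text{ a leaf}\}.$$

Each client's objective is half the squared distance to its set.

### 3.3 Properties of the Instance

The following statements hold for every choice of pointers.

**Lemma 2 (Feasibility).** *The point $w^*=U_v$ belongs to every client's set.*

**Lemma 3 (Maximal inequality).** *For all $w$ and $p$,*

$$\frac1N\sum_{i\le N}\ \max_{s\text{ a leaf}}\ell_{i,p,s}(w)^2\le80^2\|x_p\|^2.$$

The constant does not depend on $R$, although a single form $\ell_{i,p,s}$ can have norm of order $\sqrt R$. This is the source of the diversity.

**Lemma 4 (Diversity).** *Assumption 3 holds with $\rho=r/81^2$.*

**Lemma 5 (Growth).** *We have $S=\{w^*\}$, and Assumption 2 holds with $\kappa=10^8Rr$.*

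**Lemma 6 (Hardness).** *Let $b\ge100H^2MB$, and let the pointers be independent and uniform. Every $B$-bit protocol with at most $R(P-1)$ rounds has $\mathbb E\|\hat w-w^*\|^2\ge4^{-(P+1)}$.*

## 4 Complexity Analysis

Choosing $r$ of order $\max\{\rho,\sqrt\kappa\}$ and $R$ of order $\kappa/r$ gives our main result.

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\rho\ge1$, $\kappa\ge C\rho$, $0<\varepsilon\le1/100$, $B\ge1$, and*

$$d\ge C\big(\kappa\log(1/\varepsilon)\big)^5\log(2B).$$

*Then, for some $M\le\kappa$, every $B$-bit protocol that is $\varepsilon$-accurate on the $M$-client projection instances of $\mathcal C(\kappa,\rho)$ in $\mathbb R^d$ needs at least*

$$c\,\min\{\kappa/\rho,\ \sqrt\kappa\}\,\log(1/\varepsilon)$$

*rounds.*

The matching upper bounds follow Yin et al. (2018), Necoara et al. (2019) and Woodworth & Srebro (2021). We include short proofs under our assumptions.

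**Proposition 1 (Upper bounds).** *Suppose that Assumptions 1–3 hold and messages are exact. Let the cohort size be $m$, and put $\rho_m=(1/\rho+1/m)^{-1}$.*

*(a) One local step with the constant server step $\eta_g=\rho_m$ is $\varepsilon$-accurate after $O((\kappa/\rho_m)\log(1/\varepsilon))$ rounds.*

*(b) The same bound holds for `FedExP` as in (1), if $m=\infty$ or the instance is a projection instance.*

*(c) A restarted momentum method is $\varepsilon$-accurate after $O((\sqrt\kappa+\kappa/m)\log(1/\varepsilon))$ rounds.*

**Theorem 2 (Round complexity).** *Let $\kappa,\rho,\varepsilon$ be as in Theorem 1. Let $d$ be sufficiently large in terms of $\kappa$ and $\varepsilon$, and let $d^2\le B\le2^{\sqrt d}$. For every cohort size $m\in\{1,2,\dots,\infty\}$, the optimal number of rounds of an $\varepsilon$-accurate $B$-bit protocol on $\mathcal C(\kappa,\rho)$, in the worst case over $M$, is*

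$$\Theta\Big(\Big(\frac\kappa m+\min\Big\{\frac\kappa\rho,\sqrt\kappa\Big\}\Big)\log\frac1\varepsilon\Big).$$

*The same holds for the subclass of projection instances.*

**Discussion.** With full participation there is a threshold at $\rho=\sqrt\kappa$. Above it, the memoryless rule (1) is optimal. Momentum, control variates, preconditioning and additional local steps can improve its worst case only by a constant factor. Below it, momentum that ignores diversity is optimal. On projection instances, sampling widens the range in which `FedExP` is optimal to $\rho\ge\min\{m,\sqrt\kappa\}$.

These are worst-case statements with large, unoptimized constants, and they do not rule out gains on particular datasets. The hard clients share a minimizer, but they hold far more constraints than the construction has coordinates. The next section shows that complex local sets are necessary for a hard projection instance.

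## 5 Further Insights: When the Gains Compound

**Theorem 3.** *Consider a projection instance in $\mathcal C(\kappa,\rho)$, with full participation, exact messages, and known $\kappa$ and $\rho$. In each of the following cases, $O(\sqrt{n\kappa/\rho}\,\log(1/\varepsilon))$ rounds suffice, and the server needs only one averaged vector per round.*

*(a) Each $S_i$ is invariant under translation by some subspace of codimension at most $n$.*

*(b) The clients are partitioned into $n$ silos, and each silo has access to all its members' sets.*

**Projecting in a local metric.** Case (a) covers the solution sets of linear models with $n$ samples per client. Each client fits a John ellipsoid to the unit normals of its own set and projects in the resulting metric. No communication is needed to choose these metrics, although computing them may be expensive. For $n\ll\min\{\rho,\kappa/\rho\}$, the rate improves on both $\kappa/\rho$ and $\sqrt\kappa$.

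**Why many parties are needed.** Round lower bounds are usually proved by dividing the clients between two players. By case (b), two such players can solve every projection instance in $O(\sqrt{\kappa/\rho}\,\log(1/\varepsilon))$ rounds. No reduction of that form can prove Theorem 1.

## 6 Conclusion

For smooth convex clients with a common minimizer and quadratic growth, we have determined the worst-case value of gradient diversity in high dimension. The optimal rate is that of extrapolation or of momentum, whichever is better. On projection problems the gains can be combined if local sets have low rank or data are pooled. We do not know whether the factor $\sqrt n$ in Theorem 3 is optimal, or how small the dimension in Theorem 1 can be.

# Appendix

## A Proofs for the Hard Instance

### A.1 Proof of Lemma 1

Smoothness and nonnegativity give $\|\nabla F_i\|^2\le2F_i$. Hence $\|\nabla F\|^2\le2F/\rho$. For every $\zeta>0$, the gradient of $\sqrt{2F+\zeta}$ therefore has norm at most $\rho^{-1/2}$. Let $\zeta\to0$. ∎

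### A.2 Proof of Lemma 2

Clearly $U_v\in K$. For a leaf $s$, put $c_l(s)=\langle u_{s_l},u_{v_l}\rangle$. Then

$$\ell_{i,p,s}(U_v)=\ell_{i,p,v}(U_s)=\theta_p\sum_{j\in J_i}\big(c_{2Rp+j-1}(s)-c_{2Rp+j}(s)\big).\tag{3}$$

Let $s$ be $(i,p)$-consistent, and let $l=2Rp+j$ with $j\in J_i$.

- If $s_{l-1}=v_{l-1}$, consistency gives $s_l=v_l$, so $c_{l-1}(s)=c_l(s)=1$.
- If $s_{l-1}\ne v_{l-1}$, then $s_l\ne v_l$, and (2) gives $c_{l-1}(s)\le(2l-1)\delta\le c_l(s)$.

Every term in (3) is thus nonpositive. Since $z=0$ at $U_v$, we get $U_v\in S_i$. ∎

### A.3 Proof of Lemma 3

Let $\|\cdot\|_{L^4}$ refer to a uniformly random index $i\le N$.

**Bounding one path.** For $c=(c_0,\dots,c_{2R})$, define

$$\Lambda_i(c)=\sum_{j\in J_i}(c_{j-1}-c_j)=\frac{c_0-c_{2R}}2+\frac12\sum_{k=1}^R\sigma^i_k\,(c_{2k-2}-2c_{2k-1}+c_{2k}).$$

Four-wise independence gives $\|\sum_k\sigma_k^i\beta_k\|_{L^4}\le3^{1/4}\|\beta\|$ for every vector $\beta$. The vector of second differences above has norm at most $4\|c\|$. Therefore

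$$\|\Lambda_i(c)\|_{L^4}\le\big(2^{-1/2}+2\cdot3^{1/4}\big)\|c\|\le4\|c\|.\tag{4}$$

**Reducing to a small forest.** Fix $w$ and $p$, and choose a maximizing leaf for each client. Within window $p$, the paths to these $N$ leaves form a forest with at most $N$ nodes on each level. This forest is fixed and does not depend on the random index.

Give a node $a$ on level $j$ the weight $\alpha_a=\langle u_a,x_{p,j}\rangle$. By (2), the Gram matrix of the forest's labels on one level has absolute row sums at most $2$. Hence

$$\sum_a\alpha_a^2\le2\|x_p\|^2.$$

Traverse the forest depth first, keeping the current path on a stack. Each step pushes or pops one node. Let $c^{(t)}\in\mathbb R^{2R+1}$ list the weights on the stack after step $t$, with zeros on empty levels, so $c^{(0)}=0$. Put $X_t=\Lambda_i(c^{(t)})$. Each chosen path is on the stack at some time, so

$$\max_s|\ell_{i,p,s}(w)|\le\max_t|X_t|.$$

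Give each step the mass $\alpha_a^2$ of the node that it moves. Let $\omega(t,t')$ be the total mass of steps $t+1,\dots,t'$. The whole traversal has mass at most $4\|x_p\|^2$.

If the stacks at times $t$ and $t'$ differ on a level, then the at most two nodes involved were both moved in between. Thus $\|c^{(t')}-c^{(t)}\|^2\le2\omega(t,t')$, and (4) gives

$$\|X_{t'}-X_t\|_{L^4}\le6\sqrt{\omega(t,t')}.\tag{5}$$

**Bounding the maximum.** We use the classical bisection argument (Móricz, 1976). Let $Y(t,t')=\max_{t\le k\le t'}|X_k-X_t|$. We show by induction on $t'-t$ that

$$\|Y(t,t')\|_{L^4}\le40\sqrt{\omega(t,t')}.$$

Write $\omega=\omega(t,t')$. If $\omega=0$, the claim follows from (5). Otherwise, let $k$ be the first index with $\omega(t,k)>\omega/2$. The intervals $[t,k-1]$ and $[k,t']$ are shorter than $[t,t']$, and each has mass at most $\omega/2$. Also,

$$Y(t,t')\le|X_k-X_t|+\max\{Y(t,k-1),\,Y(k,t')\}.$$

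By induction, the fourth moment of the maximum is at most $2\cdot40^4(\omega/2)^2$. Hence

$$\|Y(t,t')\|_{L^4}\le(6+40\cdot2^{-1/4})\sqrt\omega\le40\sqrt\omega.$$

For the whole traversal this gives $\|\max_t|X_t|\|_{L^4}\le80\|x_p\|$. The $L^2$ norm is no larger. ∎

### A.4 Proof of Lemma 4

Fix $w$ and let $\Delta_i=\nabla F_i(w)$. For $i\le N$, this vector lies in a normal cone of the polyhedron $S_i$, so it is a nonnegative combination of constraint normals. Thus there are $\lambda_{i,p}\ge0$ such that:

- its $z_{i,p}$ coordinate is $-\lambda_{i,p}$, and its $z$ coordinates belonging to other clients vanish;
- its $x_p$ component is $\lambda_{i,p}\xi_{i,p}/\sqrt r$, where $\xi_{i,p}$ is a convex combination of the gradients of the forms $\ell_{i,p,s}$.

In particular, $\sum_p\lambda_{i,p}^2\le\|\Delta_i\|^2$. For a unit vector $e$ in the coordinates of $x_p$, Cauchy–Schwarz and Lemma 3 give

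$$\sum_{i\le N}\lambda_{i,p}\langle\xi_{i,p},e\rangle\le80\sqrt N\Big(\sum_{i\le N}\lambda_{i,p}^2\Big)^{1/2}.$$

Adding the $z$ part and all the $x_p$ parts, and using $N\ge r$, we obtain

$$\Big\|\sum_{i\le N}\Delta_i\Big\|^2\le\Big(1+6400\frac Nr\Big)\sum_{i,p}\lambda_{i,p}^2\le6401\frac Nr\sum_{i\le N}\|\Delta_i\|^2.$$

For the anchors, $\|\sum_{i>N}\Delta_i\|^2\le(2N/r)\sum_{i>N}\|\Delta_i\|^2$, because $N'\le 2N/r$. The triangle inequality and Cauchy–Schwarz now give

$$\Big\|\sum_{i\le M}\Delta_i\Big\|^2\le6403\frac Nr\sum_{i\le M}\|\Delta_i\|^2.$$

Divide by $M^2$, and use $N\le M$ and $6403\le81^2$. ∎

### A.5 Proof of Lemma 5

Recall that $g(w)^2=\frac1M\sum_i\operatorname{dist}^2(w,S_i)$.

**Points of $K$.** Let $w=\sum_s\nu_sU_s$ for a probability vector $\nu$. Define

$$\phi_p=\sum_s\nu_s\big(1-c_{2Rp}(s)\big)\quad(0\le p\le P),\qquad y_p=\theta_p\phi_{p+1}\quad(0\le p<P).$$

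These numbers are nonnegative, and $\phi_0=0$. Put $y_{-1}=0$.

By (2), the leaves that differ from $v$ at depth $2R(p+1)$ have total weight at most $2\phi_{p+1}$. All other leaves agree with $v$ throughout window $p$. Each of the $2R+1\le3R$ blocks of $w-w^*$ in that window thus has norm at most $4y_p$. It follows that

$$\|w-w^*\|^2\le48R\|y\|^2.\tag{6}$$

Each $j\in\{1,\dots,2R\}$ belongs to $J_i$ for exactly half of the indices $i\le N$. Averaging (3) over $i$ and $s$, the sum telescopes:

$$\frac1N\sum_{i\le N}\ell_{i,p,v}(w)=\frac{\theta_p}2(\phi_{p+1}-\phi_p)=\frac12\Big(y_p-\frac{y_{p-1}}2\Big).$$

Let $A_p=\big(\frac1N\sum_{i\le N}(\ell_{i,p,v}(w))_+^2\big)^{1/2}$. Then $0\le y_p\le y_{p-1}/2+2A_p$, which implies $\|y\|\le4\|A\|$.

The leaf $v$ is $(i,p)$-consistent for all $i$ and $p$. For fixed $i$, the $P$ constraints of $S_i$ indexed by $v$ involve disjoint coordinates. Their normals have squared norm at most $2R+1+r\le4r$. Since $z=0$ on $K$,

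$$\operatorname{dist}^2(w,S_i)\ge\frac1{4r}\sum_p(\ell_{i,p,v}(w))_+^2.$$

As $N/M\ge1/2$, we get $g(w)^2\ge\|A\|^2/(8r)$. Together with (6), this gives

$$\|w-w^*\|\le\sqrt{48\cdot16\cdot8\,Rr}\;g(w)\le79\sqrt{Rr}\,g(w)\qquad(w\in K).\tag{7}$$

**General points.** Let $w'$ be the projection of $w$ onto $K$. The anchors make up at least a fraction $1/(2r)$ of the clients, so $\|w-w'\|\le\sqrt{2r}\,g(w)$.

By Lemmas 1, 2 and 4, the function $g$ is $(81/\sqrt r)$-Lipschitz. Hence $g(w')\le(1+81\sqrt2)g(w)\le116\,g(w)$. Applying (7) at $w'$,

$$\|w-w^*\|\le(\sqrt2+79\cdot116)\sqrt{Rr}\,g(w)\le10^4\sqrt{Rr}\,g(w).$$

This proves both claims. ∎

### A.6 A Pointer Jumping Lemma

Consider a $b$-ary tree of depth $h$ with independent uniform pointers. There are $h$ players, and player $l$ sees every layer except layer $l$. Players $1,\dots,h-1$, in this order, each write $D\ge1$ bits on a public board. Player $h$ then guesses the value in $[b]$ of the last pointer on the path from the root.

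This game, and the idea of analyzing it by induction over many simultaneous copies, are due to Viola & Wigderson (2009). We give a short proof of the version that we need.

**Lemma 7.** *If $b\ge100h^2D$, the guess is correct with probability at most $1/2$.*

**Proof.** We may fix the players' randomness. Consider the game on $n$ independent trees of depth $k\le h$. There are $k$ players, and player $l$ misses layer $l$ of every tree. Each message has $Dn$ bits, and player $k$ makes one guess per tree. Let $Z$ be the number of correct guesses. We prove by induction on $k$ that, for all $n$ and all strategies,

$$\mathbb E\,2^Z\le\exp\big(nk/(5h)\big).\tag{8}$$

For $k=1$ the player sees nothing, and $\mathbb E\,2^Z=(1+1/b)^n$.

Let $k\ge2$. Write $I\in[b]^n$ for the first layer and $Y$ for the other layers. The first message is a function $\mu(Y)$. For any string $\mu$, let $Z(I,Y,\mu)$ count the correct guesses when the later players are given $\mu$ as the first message.

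Put $q=10hD$, and let $I^1,\dots,I^q$ be independent copies of $I$. By Jensen's inequality,

$$(\mathbb E\,2^Z)^q\le\mathbb E_Y\big(\mathbb E_I2^Z\big)^q\le\sum_{\mu\in\{0,1\}^{Dn}}\mathbb E\,2^{\sum_{t\le q}Z(I^t,Y,\mu)}.$$

Fix $\mu$ and $I^1,\dots,I^q$. These $nq$ root pointers select $nq-X$ distinct subtrees of depth $k-1$, where $X$ counts repetitions. Add $X$ further subtrees, which is possible because $q\le b$. Condition on the pointers in all remaining subtrees.

By running the $q$ executions side by side, players $2,\dots,k$ play a valid game on $nq$ trees of depth $k-1$, with messages of $Dnq$ bits. For a selected subtree they use the guess from the first execution that selects it. For an added subtree they guess arbitrarily. Their score $Z'$ satisfies

$$\sum_{t\le q}Z(I^t,Y,\mu)\le X+Z',$$

and the induction hypothesis applies to $Z'$.

Given the earlier root pointers, each new one is a repetition with probability at most $q/b$. Thus $\mathbb E\,2^X\le(1+q/b)^{nq}$. Altogether,

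$$(\mathbb E\,2^Z)^q\le2^{Dn}(1+q/b)^{nq}\exp\big(nq(k-1)/(5h)\big).$$

Both $D/q$ and $q/b$ are at most $1/(10h)$, so (8) follows.

For $n=1$ and $k=h$, we obtain $1+\Pr(\text{correct})\le e^{1/5}<3/2$. ∎

### A.7 Proof of Lemma 6

We may assume that the protocol has exactly $T=R(P-1)$ rounds. Let $h=2T$, which is the first depth of the last window.

**Decoding.** If $s_h\ne v_h$, then $s$ and $v$ differ throughout the last window. By (2),

$$\|U_s-U_v\|^2\ge2R\,\theta_{P-1}^2=2\cdot4^{-P}.$$

Consequently, if $\|\hat w-w^*\|^2<4^{-P}/2$, every point $U_s$ nearest to $\hat w$ has $s_h=v_h$.

**Simulation.** Fix the layers deeper than $h$. For every $t\le T$, each client misses at least one of the layers $2t-1$ and $2t$.

In the game of Lemma 7, let player $2t-1$ write the round-$t$ messages of all clients that miss layer $2t-1$. Let player $2t$ write those of the remaining clients, all of which miss layer $2t$. Each player sees all the data of the clients that it simulates. The messages from earlier rounds are already on the board. Each player writes at most $MB$ bits.

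Player $h$ computes its share of the last round without writing it. It then computes $\hat w$, finds a nearest $U_s$, and guesses the position of $s_h$ among the children of $s_{h-1}$.

By Lemma 7, this guess is correct with probability at most $1/2$. Hence $\|\hat w-w^*\|^2\ge4^{-P}/2$ with probability at least $1/2$. ∎

## B Proofs of the Complexity Results

### B.1 Proof of Theorem 1

Choose

$$r=\big\lceil\max\{81^2\rho,\ 10^{-4}\sqrt\kappa\}\big\rceil,\qquad R=\big\lfloor\kappa/(10^8r)\big\rfloor.$$

For large enough $C$, we have $1\le R\le10^{-4}\sqrt\kappa\le r$ and $R=\Theta(\min\{\kappa/\rho,\sqrt\kappa\})$. Also, $M\le2(r+4R^2)\le\kappa$.

Let $P$ be the largest integer with $4^{-(P+1)}>\varepsilon$. Then $P\ge2$ and $P-1=\Theta(\log(1/\varepsilon))$. Set $b=100H^2MB$.

By Lemmas 2, 4 and 5, every choice of pointers gives a projection instance in $\mathcal C(\kappa,\rho)$. Its dimension is

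$$P(2R+1)d_0+NP=O(N^2H^4\log b)=O\big((\kappa\log(1/\varepsilon))^5\log(2B)\big).$$

We reach dimension $d$ by adding coordinates on which no objective depends. This preserves the assumptions, and those coordinates do not contribute to the error.

By Lemma 6, a protocol with at most $R(P-1)$ rounds has expected error greater than $\varepsilon$ over random pointers. It therefore fails to be $\varepsilon$-accurate on some fixed instance. ∎

### B.2 Proof of Proposition 1

**Parts (a) and (b).** Let $w^*$ be the projection of the current point $w$ onto $S$. Convexity and smoothness give

$$\langle\Delta_i,w-w^*\rangle\ge F_i(w)+\tfrac12\|\Delta_i\|^2.$$

Let $\hat F$ be the cohort average of $F_i(w)$. For every $\eta\ge0$,

$$\operatorname{dist}^2(w-\eta\bar\Delta,S)\le\operatorname{dist}^2(w,S)-2\eta\hat F-\eta V+\eta^2\|\bar\Delta\|^2.\tag{9}$$

Independent sampling and Assumption 3 give $\mathbb E\|\bar\Delta\|^2\le\mathbb EV/\rho_m$.

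For $\eta=\rho_m$, the expected decrease in (9) is at least $2\rho_mF(w)\ge(\rho_m/\kappa)\operatorname{dist}^2(w,S)$. This proves (a).

For `FedExP`, we have $\eta_g\|\bar\Delta\|^2\le V$, so the decrease is at least $2\eta_g\hat F$. If $\bar\Delta=0$, the first inequality of this proof forces $\hat F=V=0$, and we read the ratio below as zero.

If $m=\infty$, then $\eta_g\ge\rho/2$, and the decrease is at least $\rho F(w)$. On a projection instance, $2\hat F=V$. By Cauchy–Schwarz, the expected decrease is then at least

$$\mathbb E\frac{V^2}{2\|\bar\Delta\|^2}\ge\frac{(\mathbb EV)^2}{2\,\mathbb E\|\bar\Delta\|^2}\ge\rho_mF(w).$$

In both cases the expected squared distance contracts by the factor $1-\rho_m/(2\kappa)$.

**Part (c).** Fix an epoch length $T$. Put $\gamma=\min\{1,m/(4T)\}$ and $A_t=\gamma t(t+1)/4$. Start with $w=z=w_0$, and let $w^*$ be the projection of $w_0$ onto $S$.

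At step $t$, write $A=A_t$, $A'=A_{t+1}$ and $a=A'-A$, so that $a^2\le\gamma A'$. Set

$$y=\frac{Aw+az}{A'},\qquad z'=z-aG,\qquad w'=\frac{Aw+az'}{A'},$$

where $G$ is the cohort's average gradient at $y$. Let $\Phi=AF(w)+\frac12\|z-w^*\|^2$, and let $\Phi'$ be its next value.

Smoothness, convexity and expansion of the square give, respectively,

$$\begin{aligned}
A'F(w')&\le A'F(y)-a^2\langle\nabla F(y),G\rangle+\tfrac{a^2}2\|G\|^2,\\
A'F(y)&\le AF(w)+a\langle\nabla F(y),z-w^*\rangle,\\
\tfrac12\|z'-w^*\|^2&=\tfrac12\|z-w^*\|^2-a\langle G,z-w^*\rangle+\tfrac{a^2}2\|G\|^2.
\end{aligned}$$

Adding these and taking the conditional expectation,

$$\mathbb E\Phi'\le\Phi+a^2\,\mathbb E\|G-\nabla F(y)\|^2\le\Phi+2a^2F(y)/m.$$

To bound $F(y)$, compare $y$ with $(Aw+aw^*)/A'$. Convexity and Lemma 1 give

$$\sqrt{F(y)}\le\sqrt{AF(w)/A'}+\frac{a\|z-w^*\|}{\sqrt2\,A'}\le\sqrt{2\Phi/A'}.$$

Thus $\mathbb E\Phi'\le(1+4\gamma/m)\Phi$, and $\mathbb E\Phi_T\le e\,\Phi_0$. By Assumption 2,

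$$\mathbb E\operatorname{dist}^2(w_T,S)\le4e\kappa\Big(\frac1{T^2}+\frac4{mT}\Big)\operatorname{dist}^2(w_0,S).$$

An epoch of length $O(\sqrt\kappa+\kappa/m)$ halves the expected error, and restarting proves (c). For $m=\infty$, this argument uses only the convexity, smoothness and quadratic growth of the average objective. ∎

### B.3 Proof of Theorem 2

**Lower bound.** Client sampling can be simulated with shared randomness, so Theorem 1 applies for every $m$.

For the term $\kappa/m$, take $M=\lfloor\kappa\rfloor$ and $S_i=\{w:w_i=\xi_i/\sqrt M\}$, with independent uniform signs $\xi_i$. This projection instance has growth constant $M\le\kappa$ and diversity $M\ge\rho$. A client that is never sampled contributes at least $1/M$ to the expected squared error. After $T$ rounds, the expected error is therefore at least

$$(1-1/M)^{mT}\ge e^{-2mT/M}.$$

Hence $T\ge\frac{M}{2m}\log(1/\varepsilon)$. The larger of the two lower bounds is at least half their sum.

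**Upper bound.** Run the faster of the methods in Proposition 1(a) and (c) to accuracy $\varepsilon/4$, and let $T$ be the number of rounds used. Each update is a linear combination of stored vectors and an average of $1$-Lipschitz gradients, with coefficients of size $O(\kappa)$. These gradients vanish at a point of norm at most $1$.

For every sequence of cohorts, all messages thus have norm at most $\kappa^{O(T)}$. Rounding errors are also amplified by at most $\kappa^{O(T)}$. So $O(T\log\kappa+\log(d/\varepsilon))$ bits per coordinate keep the output within $\sqrt\varepsilon/2$ of the exact output. For large $d$, this is at most $d^2$ bits per message. ∎

### B.4 Proof of Theorem 3

In each case we construct a convex, $1$-smooth average objective with zero set $S$ and growth constant at most $2n\kappa/\rho$. The momentum method of Appendix B.2, with $m=\infty$, then gives the result.

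**Case (a).** Let $Y_i$ be the set of unit vectors $\nabla F_i(w)/\|\nabla F_i(w)\|$ with $w\notin S_i$. Define the seminorm

$$|e|_i=\sup_{y\in Y_i}|\langle y,e\rangle|,$$

where an empty supremum is zero. Each $\langle y,\cdot\rangle$ with $y\in Y_i$ is bounded above on $S_i$. It therefore vanishes on the subspace under which $S_i$ is invariant, so $Y_i$ spans at most $n$ dimensions.

Fix $w^*\in S$ and a vector $e$. For each $y\in Y_i$, there is a constant $c_y$ with $\operatorname{dist}(w^*+te,S_i)\ge t\langle y,e\rangle-c_y$. Lemma 1 gives $g(w^*+te)\le t\|e\|/\sqrt\rho$. Letting $t\to\infty$,

$$\frac1M\sum_i\Big(\sup_{y\in Y_i}\langle y,e\rangle\Big)_+^2\le\frac{\|e\|^2}\rho.$$

Applying this to $e$ and $-e$ gives $\frac1M\sum_i|e|_i^2\le2\|e\|^2/\rho$.

By John's theorem (John, 1948), every norm in dimension at most $n$ is within a factor $\sqrt n$ of a Euclidean norm. Client $i$ can thus choose a positive semidefinite matrix $Q_i$ with

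$$|e|_i^2\le e^\top Q_ie\le n|e|_i^2\quad\text{for all }e.$$

These matrices satisfy $\frac1M\sum_iQ_i\preceq(2n/\rho)I$. Define

$$\tilde F_i(w)=\frac12\inf_{u\in S_i}(w-u)^\top Q_i(w-u).$$

This is half the squared distance from $Q_i^{1/2}w$ to the closure of $Q_i^{1/2}S_i$. It is therefore convex and differentiable, and

$$\tilde F_i(w+e)\le\tilde F_i(w)+\langle\nabla\tilde F_i(w),e\rangle+\tfrac12e^\top Q_ie.$$

Hence the average $\tilde F$ is $(2n/\rho)$-smooth. It vanishes on $S$.

For $w\notin S_i$, let $y$ be the unit vector in the direction of $\nabla F_i(w)$. Then $\langle y,w-u\rangle\ge\operatorname{dist}(w,S_i)$ for every $u\in S_i$, so $\tilde F_i\ge F_i$. The objective $\frac\rho{2n}\tilde F$ has the required properties.

**Case (b).** For a silo $G_k$, let

$$S^{(k)}=\bigcap_{i\in G_k}S_i,\qquad g_k(w)=\Big(\frac1M\sum_{i\in G_k}\operatorname{dist}^2(w,S_i)\Big)^{1/2}.$$

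The function $g_k$ is convex, is at most $g$, and vanishes on $S^{(k)}$. Let $w'$ be the projection of $w$ onto $S^{(k)}$. For $t\ge1$, convexity and Lemma 1 give

$$g_k(w)\le\frac{g_k(w'+t(w-w'))}t\le\frac{g(w')}t+\frac{\|w-w'\|}{\sqrt\rho}.$$

Letting $t\to\infty$ shows that $\operatorname{dist}^2(w,S^{(k)})\ge\rho\,g_k(w)^2$. Summing over the silos,

$$\frac1n\sum_{k=1}^n\operatorname{dist}^2(w,S^{(k)})\ge\frac\rho n\,g(w)^2\ge\frac\rho{n\kappa}\operatorname{dist}^2(w,S).$$

So the projection instance formed by the $n$ silos has growth constant $n\kappa/\rho$. ∎
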